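# Block Stability by Cost Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan (2019) proved that the pairwise LP relaxation for MAP inference in Potts models is *persistent* on every stable block of an instance. Their argument passes between two Lagrangian duals, invokes strict complementary slackness, and relies on an earlier tightness theorem proved by randomized rounding. We give a short proof of the full result, including that earlier theorem. We divide the cost of the stable labeling among the vertices by splitting each edge evenly between its endpoints. Stability implies that no set of vertices can pay less than its total share by adopting a common label. Integrating this inequality over the level sets of an LP solution forces that solution to equal the labeling. The only outside fact we use is strong duality for linear programs.

## 1 INTRODUCTION

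MAP inference in Markov Random Fields is NP-hard, but on instances from computer vision its pairwise linear programming (LP) relaxation often recovers the optimal label at nearly every vertex. One proposed explanation is *stability*: the optimum of a realistic instance should survive moderate changes to the edge weights. Lang et al. (2018) showed that the relaxation is exact if the optimum survives every reduction of the weights by factors of at most two. Whole instances seldom meet this requirement, so Lang et al. (2019) introduced *block stability*, which asks for it on only part of the graph. Their main theorem says that the LP agrees with the optimum on that part.

The existing proof has two layers. The inner layer is the theorem of Lang et al. (2018). Its proof moves to an equivalent metric LP, mixes the LP solution with the optimal labeling, and rounds the mixture at random. It then combines four probability estimates to bound the expected change in cost. Later extensions (Lang et al., 2021a,b) are described by their authors as following a similar analysis. The outer layer carries tightness from the block to the full instance. It converts solutions between two different duals in both directions, obtains a decodable dual solution from strict complementary slackness, and returns to the primal by complementary slackness.

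In this paper, we replace both layers with three short steps:

- We assign each vertex an explicit *share* of the optimal cost. Halving the edges that leave a set $A$ shows that $A$ cannot undercut its total share (Proposition 1).
- We integrate this inequality over the level sets of an LP solution. This proves tightness with no mixing step, no probability estimates, and no change of relaxation (Proposition 2).
- We observe that a solution of the full LP already solves the subproblem on the block. No second dual and no strict complementarity are needed (Lemma 1).

Section 4 contains all three steps. They also explain the constant in the theorem: it is two because an edge has two endpoints.

## 2 BACKGROUND

### 2.1 MAP Inference and the Pairwise LP

An instance $(G,\theta,w,L)$ has a finite graph $G=(V,E)$, a finite label set $L$, node costs $\theta_u(i)\in\mathbb R$, and edge weights $w(u,v)\ge0$. The Potts edge cost $\theta_{uv}(i,j)$ is $w(u,v)$ if $i\ne j$ and $0$ otherwise. We write $E_W$ for the set of edges inside $W\subseteq V$, and $w(F)$ for the total weight of $F\subseteq E$.

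Let $\mathcal L^W$ be the polytope of nonnegative vectors $x$ satisfying

$$
\sum_i x_u(i)=1,\qquad \sum_j x_{uv}(i,j)=x_u(i),\qquad \sum_i x_{uv}(i,j)=x_v(j)
$$

for all nodes of $W$, all edges of $E_W$, and all labels. The *pairwise LP* minimizes

$$
Q(x)=\sum_{u\in V}\sum_i\theta_u(i)x_u(i)+\sum_{uv\in E}\sum_{i,j}\theta_{uv}(i,j)x_{uv}(i,j)
\tag{1}
$$

over $\mathcal L^V$. We identify the labelings $V\to L$ with the integral points of this polytope. A *MAP solution* is a labeling that minimizes $Q$ among labelings, and an *LP solution* is any minimizer over $\mathcal L^V$. Given a MAP solution $g$, we call $x$ *persistent on $S$* if $x_u(g(u))=1$ for every $u\in S$.

### 2.2 Stability

**Definition 1** ($(2,1)$-stable; Lang et al., 2018). Weights $w'$ are a *$(2,1)$-perturbation* of $w$ if $w/2\le w'\le w$ on every edge. Write $Q'$ for the objective with weights $w'$. An instance is *$(2,1)$-stable with solution $g$* if $Q'(h)>Q'(g)$ for every such $w'$ and every labeling $h\ne g$.

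Stability of this kind originates with Bilu and Linial (2012). Makarychev et al. (2014) and Angelidakis et al. (2017) used rounding schemes to prove that relaxations are exact on stable instances, and Lang et al. (2018) brought that method to Potts models.

Our argument draws on several known ideas. The level sets we use are the ones thresholded by Kleinberg and Tardos (2002) and Lang et al. (2018). Integrating a set function over them gives its Lovász extension (Lovász, 1983). Chekuri and Ene (2011) treat metric labeling this way, and Charikar (2000) uses the same computation for densest subgraphs. The labelings we compare with $g$ are the expansion moves of Boykov et al. (2001). Splitting edges evenly gives the Shapley value of the induced subgraph game (Deng and Papadimitriou, 1994), and Fikioris and Fotakis (2020) derive supporting prices from a different notion of stability for auctions. What we add is the observation that $(2,1)$-stability makes the even split a certificate for the LP. We know of no earlier proof along these lines.

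## 3 BLOCK STABILITY

We first describe the result in words, then give the definitions needed to state it exactly.

**Informal Theorem** (see Theorem 1). *Suppose the MAP solution remains stable on a block $S$ when the costs on the boundary of $S$ are shifted by amounts determined by the dual. Then every LP solution agrees with it on $S$.*

Fix $S\subseteq V$. Let $T=V\setminus S$, and let $E_\partial$ be the set of edges between $S$ and $T$. Each $uv\in E_\partial$ carries real dual variables $\delta_{uv}(i)$ and $\delta_{vu}(j)$. These define modified costs on nodes and on boundary edges:

$$
\theta^\delta_u(i)=\theta_u(i)+\sum_{v:\,uv\in E_\partial}\delta_{uv}(i),
\qquad
\theta^\delta_{uv}(i,j)=\theta_{uv}(i,j)-\delta_{uv}(i)-\delta_{vu}(j).
$$

For $W\in\{S,T\}$, let $Q_W^\delta$ be the objective (1) of the *restricted instance* $((W,E_W),\theta^\delta|_W,w|_{E_W},L)$. The *block dual* maximizes

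$$
B(\delta)=\min_{\mathcal L^S}Q^\delta_S+\min_{\mathcal L^T}Q^\delta_T+\sum_{uv\in E_\partial}\min_{i,j}\theta^\delta_{uv}(i,j).
$$

The substance of the theorem is the following statement, which is Lemma 1 of Lang et al. (2019). We prove it from scratch in Section 4.

**Lemma 1.** *Let $x$ be any LP solution and $\delta^*$ any maximizer of $B$. If $((S,E_S),\theta^{\delta^*}|_S,w|_{E_S},L)$ is $(2,1)$-stable with solution $g_S$, then $x|_S=g_S$.*

Let $\bar S$ be the set of nodes of $S$ that have a neighbor in $T$.

**Definition 2** ($(2,1,\epsilon)$-stable; Lang et al., 2019). Given $\epsilon:\bar S\times L\to\mathbb R$, call node costs $\theta'$ on $S$ an *$\epsilon$-bounded perturbation* of $\theta$ if $|\theta'_u(i)-\theta_u(i)|\le|\epsilon_u(i)|$ on $\bar S\times L$ and $\theta'_u=\theta_u$ on $S\setminus\bar S$. The instance $((S,E_S),\theta|_S,w|_{E_S},L)$ is *$(2,1,\epsilon)$-stable with solution $g_S$* if it is $(2,1)$-stable with solution $g_S$ whenever its node costs are replaced by such a $\theta'$.

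**Theorem 1** (Lang et al., 2019, Theorem 2). *Let $g$ be a MAP solution and $x$ an LP solution of $(G,\theta,w,L)$. Let $S\subseteq V$, let $\delta^*$ maximize $B$, and put*

$$
\epsilon^*_u(i)=\sum_{v:\,uv\in E_\partial}\delta^*_{uv}(i).
$$

*If $((S,E_S),\theta|_S,w|_{E_S},L)$ is $(2,1,\epsilon^*)$-stable with solution $g|_S$, then $x$ is persistent on $S$.*

*Proof.* The costs $\theta^{\delta^*}|_S$ are an $\epsilon^*$-bounded perturbation of $\theta$, so Lemma 1 applies with $g_S=g|_S$. ∎

## 4 SHARING THE COST

### 4.1 Stable Instances

In this subsection, $(G,\theta,w,L)$ is any $(2,1)$-stable instance with solution $g$. We will later take it to be the restricted instance on $S$.

Instead of charging an edge when its endpoints disagree, we may give it a *rebate* when they agree. This only shifts the objective by a constant:

$$
Q(x)-w(E)=\sum_u\sum_i\theta_u(i)x_u(i)-\sum_{uv\in E}w(u,v)\sum_i x_{uv}(i,i).
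\tag{2}
$$

Split each rebate earned by $g$ evenly between the two endpoints. The *share* of node $u$ is then

$$
p_u=\theta_u(g(u))-\frac12\sum_{\substack{v:\,uv\in E\\ g(v)=g(u)}}w(u,v),
\qquad\text{so that}\qquad
\sum_u p_u=Q(g)-w(E).
\tag{3}
$$

For a set $A\subseteq V$ and a label $i$, compare what $A$ would pay on its own under label $i$ with its total share:

$$
s_i(A)=\sum_{u\in A}\theta_u(i)-w(E_A)-\sum_{u\in A}p_u .
$$

**Proposition 1.** *For all $A$ and $i$, we have $s_i(A)\ge0$. The inequality is strict if $g(u)\ne i$ for some $u\in A$.*

*Proof.* Obtain $w'$ from $w$ by halving the edges with exactly one endpoint in $A$. Let $h$ equal $i$ on $A$ and $g$ elsewhere. Written in the form (2), $Q'(h)$ and $Q'(g)$ can differ only in the terms for nodes of $A$ and edges meeting $A$.

For $g$, these terms total $\sum_{u\in A}p_u$, because each such edge now weighs $w(u,v)/2$ per endpoint in $A$. For $h$, they total at most $\sum_{u\in A}\theta_u(i)-w(E_A)$, because $h$ earns every rebate in $E_A$ and the other rebates are nonnegative. Hence $s_i(A)\ge Q'(h)-Q'(g)$. This difference is zero if $h=g$, and positive otherwise by stability. ∎

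**Proposition 2.** *Every LP solution $x$ equals $g$.*

*Proof.* For $t\in[0,1]$, let $A_{i,t}=\{u:x_u(i)>t\}$. This set contains a node $u$ when $t<x_u(i)$. It contains both ends of an edge $uv$ when $t<\min(x_u(i),x_v(i))$, and this minimum is at least $x_{uv}(i,i)$. Since $\sum_i x_u(i)=1$, we get

$$
\sum_i\int_0^1 s_i(A_{i,t})\,dt
\;\le\;\sum_u\sum_i\theta_u(i)x_u(i)-\sum_{uv\in E}w(u,v)\sum_i x_{uv}(i,i)-\sum_u p_u .
$$

By (2) and (3), the right side is $Q(x)-Q(g)$, which is at most $0$ because $x$ is optimal. By Proposition 1, the integrands are nonnegative step functions, and $s_i(A_{i,t})>0$ whenever $i\ne g(u)$ and $t<x_u(i)$. Therefore $x_u(i)=0$ for all $i\ne g(u)$, and the LP constraints give $x=g$. ∎

This reproves the tightness theorem of Lang et al. (2018).

### 4.2 Stable Blocks

It remains to see that $x|_S$ solves the LP on the block. This is the usual optimality condition of Lagrangian relaxation (Geoffrion, 1974), and it follows from one textbook fact.

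**Property 1** (Strong duality; Bertsimas and Tsitsiklis, 1997, Section 4.10). *If $P$ is a polytope, $Q$ is a linear function, and $M$ is a linear map vanishing at some point of $P$, then*

$$
\min_{z\in P,\ Mz=0}Q(z)=\max_\delta\,\min_{z\in P}\big(Q(z)+\langle\delta,Mz\rangle\big).
$$

*Proof of Lemma 1.* Let $P$ be the product of $\mathcal L^S$, $\mathcal L^T$, and one probability simplex on $L\times L$ for each boundary edge. Let $Mz$ list the differences $z_u(i)-\sum_j z_{uv}(i,j)$ and $z_v(j)-\sum_i z_{uv}(i,j)$ for $uv\in E_\partial$. Then $\mathcal L^V=\{z\in P:Mz=0\}$, and

$$
Q(z)+\langle\delta,Mz\rangle
=Q_S^\delta(z|_S)+Q_T^\delta(z|_T)+\sum_{uv\in E_\partial}\sum_{i,j}\theta^\delta_{uv}(i,j)z_{uv}(i,j).
\tag{4}
$$

The terms on the right depend on separate factors of $P$, so the minimum of (4) over $P$ is $B(\delta)$.

At $\delta=\delta^*$ and $z=x$, expression (4) equals $Q(x)$, which is $B(\delta^*)$ by Property 1. So $x$ minimizes each term. In particular, $x|_S$ minimizes $Q_S^{\delta^*}$ over $\mathcal L^S$. Proposition 2, applied to the restricted instance, gives $x|_S=g_S$. ∎

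## 5 DISCUSSION

Persistency on a stable block comes down to one inequality about sets of vertices: none can undercut its share by adopting a single label. The level sets of an LP solution cover each vertex with total weight one, so a fractional solution cannot undercut the shares either. The rest of the graph enters only through the modified node costs.

The proof also shows which assumptions matter. Appendix A.1 identifies the conclusion of Proposition 1 with the expansion stability of Lang et al. (2021a), and Appendix A.2 carries the argument over to higher-order Potts models. Neither is needed for Theorem 1. It would be interesting to know whether equally explicit shares exist for other metrics on the labels.

## References

H. Angelidakis, K. Makarychev, and Y. Makarychev (2017). Algorithms for stable and perturbation-resilient problems. *STOC*.

D. Bertsimas and J. N. Tsitsiklis (1997). *Introduction to Linear Optimization*. Athena Scientific.

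Y. Bilu and N. Linial (2012). Are stable instances easy? *Combinatorics, Probability and Computing*, 21(5).

Y. Boykov, O. Veksler, and R. Zabih (2001). Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 23(11).

M. Charikar (2000). Greedy approximation algorithms for finding dense components in a graph. *APPROX*.

C. Chekuri and A. Ene (2011). Submodular cost allocation problem and applications. *ICALP*. arXiv:1105.2040.

X. Deng and C. H. Papadimitriou (1994). On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2).

G. Fikioris and D. Fotakis (2020). Mechanism design for perturbation stable combinatorial auctions. arXiv:2006.09889.

A. M. Geoffrion (1974). Lagrangean relaxation for integer programming. *Mathematical Programming Study*, 2.

J. Kleinberg and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5).

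H. Lang, D. Sontag, and A. Vijayaraghavan (2018). Optimality of approximate inference algorithms on stable instances. *AISTATS*. arXiv:1711.02195.

H. Lang, D. Sontag, and A. Vijayaraghavan (2019). Block stability for MAP inference. *AISTATS*. arXiv:1810.05305.

H. Lang, A. Reddy, D. Sontag, and A. Vijayaraghavan (2021a). Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. *AISTATS*. arXiv:2103.00034.

H. Lang, D. Sontag, and A. Vijayaraghavan (2021b). Graph cuts always find a global optimum for Potts models (with a catch). *ICML*. arXiv:2011.03639.

L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan (2014). Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*. arXiv:1305.1681.

## A Further Details

### A.1 How much stability is used?

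An *expansion* of $g$ is a labeling $h\ne g$ obtained by giving one label to some set of nodes. Lang et al. (2021a) call an instance *$(2,1)$-expansion stable* if the inequality of Definition 1 holds for all expansions $h$. Proposition 1 compares $g$ only with expansions, so Lemma 1 holds under this weaker assumption.

Conversely, the conclusion of Proposition 1 implies expansion stability. Let $h$ be an expansion with label $i$, and take $A=h^{-1}(i)$. Let $F_+$ be the set of edges leaving $A$ on which $g$ agrees, and let $F_-$ be the set of edges inside $A$ on which $g$ disagrees. These are exactly the edges that $h$ newly cuts and newly joins, respectively. For every $(2,1)$-perturbation $w'$,

$$
\begin{aligned}
Q'(h)-Q'(g)&=\sum_{u\in A}\big(\theta_u(i)-\theta_u(g(u))\big)+w'(F_+)-w'(F_-)\\
&\ge\sum_{u\in A}\big(\theta_u(i)-\theta_u(g(u))\big)+\tfrac12w(F_+)-w(F_-)\\
&=s_i(A)>0 .
\end{aligned}
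$$

### A.2 Higher-order potentials

Suppose $E$ consists of hyperedges of size at most $r$, and a hyperedge $e$ costs $w(e)\ge0$ unless all its nodes receive the same label. The LP has a distribution $x_e$ on $L^e$ with marginals $x_u$ for $u\in e$. The block dual has one multiplier for each marginal constraint of a hyperedge meeting both $S$ and $T$.

Lemma 1 and Theorem 1 then hold when stability is required for all $w/r\le w'\le w$. The proof needs three substitutions:

1. In (3), give each node of $e$ the fraction $1/|e|$ of the rebate.
2. In Proposition 1, multiply the weight of each hyperedge meeting $A$ by $|e\cap A|/|e|$, which lies in $[1/r,1]$.
3. In Proposition 2, use $\min_{u\in e}x_u(i)\ge x_e(i,\dots,i)$.

Section 4.2 applies as before, with a simplex on $L^e$ for each boundary hyperedge.
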